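# The Value of Commitment with Coarse Communication and Transparent Motives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who has only $k$ messages may also be unable to commit to how she uses them. We determine, up to a factor of $e$, how much commitment can be worth to her, for every prior with a finite mean and every $k\ge2$. Her payoff is state independent and 1-Lipschitz in the receiver's posterior mean (his belief, when states are finite). We compare her best cheap-talk equilibrium with optimal persuasion under the same $k$. The largest gap over such payoffs lies between $\beta_k$ and $e\beta_k$, where $\beta_k$ is half the largest mean absolute deviation of a maximum of $k-1$ affine 1-Lipschitz functions of the state. Commitment is therefore of uniformly small value exactly when convex Lipschitz functions concentrate under the prior. For a Gaussian prior and the Euclidean norm, the largest gap is exactly $\sigma/\sqrt{2\pi}$ in every dimension, where $\sigma^2$ is the top eigenvalue of the covariance. In that setting, moving from $m$ messages with commitment to $k\le m$ without it costs $\sigma(\sqrt{2\ln m}-\sqrt{2\ln k}+O(1))$ in the worst case over dimensions and payoffs. Finally, consider a receiver with quadratic loss, in his best equilibrium against the worst continuous state-independent sender. As $k$ grows, his loss converges to the largest variance of a 1-Lipschitz function of the state.

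## 1. Introduction

A loan officer who grades a borrower faces two difficulties. The bank's scale has few grades, and the credit committee knows that she is paid for volume. Analysts, sellers and recommendation platforms are in the same position. They describe complicated objects in a small vocabulary, to an audience that knows what they want.

Aybas and Turkel (2019) study the first difficulty. They show that a sender who commits to an experiment with $k$ messages earns the $k$-concavification of her interim payoff. In an appendix they remove commitment for a sender with state-independent preferences, and obtain a $k$-point version of the quasiconcave envelope of Lipnowski and Ravid (2020). They do not compare the two values.

The comparison decides how widely the theory of persuasion applies. A rating scale is easy to enforce, whereas a randomized rule for assigning ratings on private information is not. How much of the sender's value survives if only the scale is enforced? Which feature of the environment determines the answer? How does the value of commitment compare with that of a larger vocabulary?

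This paper answers these questions, in the worst case over payoffs, for senders whose payoff is state independent and Lipschitz in the receiver's posterior mean. We normalize the Lipschitz constant to one and select the sender's best equilibrium. Payoffs need not be convex, monotone, symmetric or separable.

**Value of commitment.** Take $k-1$ affine 1-Lipschitz scores of the state, and consider the mean absolute deviation of the highest one. Let $\beta_k$ be half of the largest such deviation. Theorem 1 shows that the largest value of commitment with $k\ge2$ messages lies between $\beta_k$ and $e\beta_k$, for every norm and every prior with a finite mean. The equilibrium behind the upper bound uses no extra messages.

The index measures uncertainty about *how good* the best option is. Uncertainty about *which* option is best does not enter. In high dimensions the second kind can be large while the first is small. With independent attributes of bounded range and the Euclidean norm, the value of commitment is bounded regardless of the number of attributes and messages. For Gaussian priors, Theorem 2 gives the exact bound $\sigma/\sqrt{2\pi}$, where $\sigma$ is the standard deviation of the leading principal component. The gain from communication itself can be about $\sigma\sqrt{2\ln k}$.

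**Value of communication capacity.** Theorem 3 treats both frictions together in the Gaussian model. A sender who loses commitment and goes from $m$ messages to $k$ loses at most $\sigma(\sqrt{2\ln m}-\sqrt{2\ln k}+14)$, in any dimension. Only the additive constant can be improved.

**Threshold games and the receiver.** For receivers who leave a default only when some score clears a threshold, we bound how far commitment moves the threshold that can be cleared. For a receiver with quadratic loss, Theorem 4 bounds the loss in his best equilibrium against any continuous state-independent sender payoff. The bound is exact in the worst case as $k\to\infty$.

**Relationship to the literature.** Kamenica and Gentzkow (2011) introduce the commitment benchmark. Limited message spaces are studied by Dughmi, Kempe and Qiang (2016), Le Treust and Tomala (2019), Aybas and Turkel (2019), and Gradwohl et al. (2022). Their bounds on the value of messages assume commitment.

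Chakraborty and Harbaugh (2010) show that a sender with state-independent preferences can make credible comparisons across dimensions. Lipnowski and Ravid (2020) characterize her best payoff, and Lemma 1 below is their securability argument. They also show that with finitely many actions, at almost every prior, commitment is strictly valuable unless cheap talk already yields the sender's ideal payoff. Corrao and Dai (2023) and Kamenica and Lin (2025) give further conditions for commitment to have positive value. Our subject is the size of that value.

The idea that many issues relax incentive constraints goes back to Chakraborty and Harbaugh (2007) and Jackson and Sonnenschein (2007), who use rankings and quotas across similar problems. Theorem 1 needs no replicated structure, holds at each capacity, and has a converse.

Several tools are borrowed. Lemma 2 is a separation argument in the tradition of Strassen (1965). Gozlan et al. (2017) develop the link between conditional means and convex Lipschitz functions. The proof of Theorem 3 uses random codebooks as in Wyner (1975).

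## 2. The Model

**Primitives.** The state $\omega\in\mathbb R^d$ has a prior $\mu_0$ that is not a point mass and has a finite mean $x_0$. The sender (she) observes the state. Her payoff depends only on the action of the receiver (he), whose best responses depend only on his posterior mean.

The finite model of Aybas and Turkel fits this description when the sender's preferences are state independent. Identify the states with the unit vectors, so that the posterior mean is the posterior belief.

**Sender's payoff.** We assume that all best responses at a posterior mean $x$ give the sender the same payoff $\hat u(x)$. We fix a norm on $\mathbb R^d$ and assume, until Section 6, that
$$|\hat u(x)-\hat u(x')|\le\|x-x'\|.$$
Lipschitz payoffs arise when the receiver's action varies smoothly with his belief, or when he has a private taste shock with bounded density. If the Lipschitz constant is $L$, the bounds are multiplied by $L$.

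We extend $\hat u$ to all of $\mathbb R^d$ with the same constant. Every such function occurs in some game, because a receiver with payoff $2\langle a,\omega\rangle-\langle a,a\rangle$ chooses $a=x$.

**Coarse communication.** An experiment with $k$ messages is a list of measurable functions $\pi_1,\dots,\pi_k\ge0$ of the state that sum to one. Message $i$ has probability $\tau_i=\mathbb E\,\pi_i(\omega)$. It is *used* if $\tau_i>0$, and then its posterior mean is $x_i=\mathbb E[\pi_i(\omega)\omega]/\tau_i$. The value with commitment is
$$V(k)=\sup_\pi\sum_i\tau_i\hat u(x_i).$$

**Cheap talk.** Without commitment, an experiment is an *equilibrium* exactly when $\hat u(x_i)$ is the same for all used messages. The receiver interprets an unused message as one of the used ones. Let $V^{CT}(k)$ be the supremum of the sender's equilibrium payoffs with $k$ messages.

Our main object is the largest value of commitment that the prior permits:
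$$G_k=\sup\bigl\{V(k)-V^{CT}(k):\ \hat u\text{ is 1-Lipschitz}\bigr\}.$$
We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. The letter $Z$ denotes a standard normal variable.

## 3. The Geometry of Credibility

**Securability.** The sender need not equalize her payoffs directly. A message that is too favorable can be diluted with noise, and dilution creates no new messages. The following result is due to Lipnowski and Ravid (2020). Aybas and Turkel note that it respects the message constraint.

**Lemma 1.** *If some experiment with $k$ messages has $\hat u(x_i)\ge z$ for every used message, then $V^{CT}(k)\ge z$.*

**Blocked scores.** A *score* is an affine 1-Lipschitz function on $\mathbb R^d$. Call a nonempty list of scores $\ell_1,\dots,\ell_j$ *blocked* if there are weights $s_1,\dots,s_j>0$ such that
$$\mathbb E\max_i s_i\ell_i(\omega)\le0 .$$
By Jensen's inequality, every experiment then has a used message at which no score is positive. The next lemma shows that such lists account for every failure of cheap talk.

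**Lemma 2.** *Let $z>V^{CT}(j)$, and let $c_1,\dots,c_j$ be points, not necessarily distinct, with $\hat u(c_i)\ge z$. There is a blocked list of scores $\ell_1,\dots,\ell_j$, each with Lipschitz constant exactly one, such that $\ell_i(c_i)\ge\hat u(c_i)-z$ for all $i$.*

The limit on messages makes the sender's problem nonconvex, which ordinarily rules out duality. The proof assigns to message $i$ the ball of radius $\hat u(c_i)-z$ around $c_i$. Placing each posterior mean in its own ball is a convex problem, and the scores are its dual variables.

**Proposition 1.** *For every $k\ge2$,*
$$G_k=\sup\Bigl\{\mathbb E\max_{i\le j}\ell_i(\omega)^+:\ j\le k-1\text{ and }\ell_1,\dots,\ell_j\text{ is blocked}\Bigr\}.$$

Thus $G_k$ is nondecreasing in $k$. Moreover, convex piecewise-affine payoffs with one flat piece are enough to approach the worst case.

## 4. Value of Commitment

The weights in Proposition 1 can differ by many orders of magnitude, which makes the formula hard to evaluate. Our main result removes them. Define
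$$\beta_k=\sup\bigl\{\mathbb E\,(M(\omega)-\mathbb E M(\omega))^+:\ M\text{ is a maximum of at most }k-1\text{ scores}\bigr\}.$$
The expectation in this definition equals $\frac12\mathbb E|M-\mathbb EM|$.

**Theorem 1.** *For every norm, every prior with a finite mean and every $k\ge2$,*
$$\beta_k\ \le\ G_k\ \le\ e\,\beta_k .$$
*In particular, $V^{CT}(k)\ge V(k)-e\beta_k$ for every state-independent 1-Lipschitz payoff. Moreover, $G_2=\beta_2$.*

For the lower bound, let the sender be paid the amount by which the best score exceeds its expectation. With commitment she can collect this option value. Under cheap talk she earns nothing.

For the upper bound, the proof orders the scores in a blocked list by their weights. For each cutoff, it applies the definition of $\beta_k$ to the scores with weights below the cutoff. Integrating over cutoffs gives the constant $e$. We do not know whether that constant is optimal.

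**Concentration.** Letting $k$ vary gives a necessary and sufficient condition for commitment to be dispensable.

**Corollary 1.** *Consider a sequence of priors, whose dimensions and norms may vary. The value of commitment tends to zero, uniformly over $k$ and over 1-Lipschitz payoffs, if and only if*
$$\sup\bigl\{\mathbb E|f(\omega)-\mathbb Ef(\omega)|:\ f\text{ convex and 1-Lipschitz}\bigr\}\to0 .$$

Standard concentration inequalities now yield bounds on the value of commitment.

**Corollary 2.** *Let $k\ge2$.*

1. *If the norm is Euclidean and $\omega$ consists of any number of independent blocks, each with support of diameter at most $\delta$, then $G_k\le e\delta/2$.*
2. *Let the state consist of $N$ independent issues, each with finitely many values, and let $\hat u$ depend on the entire belief. Measure the distance between two beliefs by the least expected fraction of issues that differ under a coupling of them. Then $G_k\le e/(4\sqrt N)$.*
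3. *If the norm is Euclidean and the prior is log-concave with covariance eigenvalues at most $\sigma^2$, then $G_k\le C\sigma\sqrt{\ln k}$ for a universal constant $C$.*

In the second part, the issues need not be identically distributed and the payoff need not be additive. The payoff can range over an interval of length one, while commitment is worth $O(N^{-1/2})$ at every capacity.

Uncorrelated attributes are not enough for the first part. Let $\omega$ be zero with probability one half and uniform on $\{-1,1\}^d$ otherwise. The Euclidean norm of $\omega$ is a maximum of $2^d$ scores on the support, and it equals $0$ or $\sqrt d$ with equal probability. Hence $G_k\ge\sqrt d/4$ for $k>2^d$. Here the receiver is unsure whether the sender has any news at all.

**Gaussian priors.** In the Gaussian model the constant can be found exactly.

**Theorem 2.** *Let the norm be Euclidean and the prior Gaussian, and let $\sigma^2$ be the largest eigenvalue of its covariance. For every dimension and every $k\ge2$,*
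$$G_k=\frac{\sigma}{\sqrt{2\pi}} .$$

The bound is attained with two messages, by a sender who is paid the positive part of the centered leading principal component. Further dimensions and messages do not raise it.

**Example: commercial lending.** Suppose a borrower has $d$ independent standard normal attributes, and the expected loan volume is a 1-Lipschitz function of the committee's estimates. If $d\ge k$, a scale with $k$ grades can raise volume by about $\sqrt{2\ln k}$ for suitable payoffs. Enforcing the officer's grading rule adds less than $0.4$ to her best equilibrium, whatever the payoff, $d$ and $k$.

## 5. Value of Communication Capacity

**Value of an additional bit.** Aybas and Turkel bound the value of a message by merging it with another. Without commitment, a merger upsets the sender's indifference. Lemma 2 provides a substitute.

**Proposition 2.** *For every prior, every 1-Lipschitz payoff and $1\le k<m$,*
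$$V^{CT}(m)-V^{CT}(k)\le\frac mk\,G_{k+1}.$$

Doubling the number of messages is therefore worth at most $2e\beta_{k+1}$ in cheap talk. One index bounds both the value of commitment and the value of a bit.

**Large changes in capacity.** Repeated doubling gives a bound proportional to the number of bits added. For Gaussian priors the correct order is a difference of square roots.

**Theorem 3.** *Under the assumptions of Theorem 2, for every 1-Lipschitz payoff and $1\le k\le m$,*
$$V(m)-V^{CT}(k)\le\sigma\bigl(\sqrt{2\ln m}-\sqrt{2\ln k}+14\bigr).$$
*Conversely, there are numbers $\eta_m\to0$ and, for each $m$, such a game in dimension $m$ with*
$$V^{CT}(m)-V(k)\ge\sigma\bigl(\sqrt{2\ln m}-\sqrt{2\ln k}-\eta_m\bigr)\qquad\text{for all }k\le m.$$

The upper bound gives commitment to the sender with more messages, and the lower bound gives it to the sender with fewer. Up to an additive $O(\sigma)$, the worst-case value of capacity is thus the same whoever can commit.

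In particular, a committed sender with $b$ bits is matched within $O(\sigma)$ by an uncommitted sender with about $b-\sqrt b$ bits. We have not optimized the constant 14. For moderate $m/k$, Proposition 2 and Theorem 2 give better numbers.

The proof keeps $k$ of the $m$ messages at random. After Gaussian noise is added, the retained posteriors average approximately to the prior. The noise scales posterior means by about $\sqrt{\ln k/\ln m}$, which accounts for the difference of square roots. Lemma 2 then converts approximate Bayes plausibility into a bound on exact equilibria.

## 6. Threshold Games and Extensions

### 6.1 Threshold Games

Suppose the receiver chooses between a default worth $T$ and finitely many risky actions. Risky action $a$ is worth $\ell_a(\omega)$, where $\ell_a$ is a score. The sender earns one from any risky action and zero from the default. The belief-threshold games of Aybas and Turkel have this form, with $\ell_a$ the indicator of state $a$.

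Let $T_k^*$ be the value $V^{CT}(k)$ for the auxiliary payoff $\max_a\ell_a$.

**Proposition 3.** *Let $k\ge2$. If $T<T_k^*$, some equilibrium with $k$ messages induces a risky action with probability one. If $T>T_k^*$, no experiment with $k$ messages induces one with probability above $G_k/(T-T_k^*)$.*

When $G_k$ is small, commitment matters appreciably only for thresholds near $T_k^*$. For instance, suppose the state consists of $N$ independent finite issues and no single issue moves any $\ell_a$ by more than $1/N$. Then this window has width $O(N^{-1/2})$, however many risky actions there are.

### 6.2 The Receiver's Loss

Now let the receiver minimize $\mathbb E\|a-\omega\|^2$ in the Euclidean norm, with $\mathbb E\|\omega\|^2<\infty$. Let $\hat u$ be any continuous function. We compare three quantities.

- $D_k$ is the infimum of his loss over all experiments with $k$ messages. It measures coarseness alone.
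- $L_k$ is the supremum, over continuous $\hat u$, of the infimum of his loss over equilibria with $k$ messages.
- $S=\sup\{\operatorname{Var}f(\omega):f\text{ is 1-Lipschitz}\}$ is the *spread constant* of the prior, in the terminology of Alon, Boppana and Spencer (1998).

**Theorem 4.** *For every prior with a finite second moment and every $k$,*
$$\max\{D_k,S\}\ \le\ L_k\ \le\ D_k+\bigl(\sqrt{D_k}+\sqrt S\bigr)^2 .$$
*In particular, $L_k\to S$ as $k\to\infty$.*

For a Gaussian prior, $S=\sigma^2$ by the Gaussian Poincaré inequality. With a rich language, the receiver then loses at most the variance of one principal component, against any continuous state-independent motive.

Chakraborty and Harbaugh (2010) obtain revelation of all but one dimension for linear motives. The Gaussian case is also close in spirit to the waist theorem of Gromov (2003). The equilibrium in Theorem 4 is selected for the receiver and may differ from the sender's best one.

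## 7. Conclusion

For state-independent Lipschitz payoffs, the largest distance between $k$-concavification and its cheap-talk counterpart is a concentration constant of the prior, up to a factor of $e$. When that constant is small, the commitment value is a good approximation to what the sender can earn with the same language and no enforcement. In the Gaussian model the worst-case gap is exactly $\sigma/\sqrt{2\pi}$, while the worst-case value of capacity grows with the square root of the number of bits.

Two limitations remain. The results compare payoffs, so the equilibrium may convey different information from the optimal experiment. They also rely on the sender's indifference, which can be fragile when her preferences are perturbed (Diehl and Kuzmics, 2021).

## Appendix A. Proofs

### A.1 The Geometry of Credibility

**Proof of Lemma 1.** If $\hat u(x_0)\ge z$, the uninformative equilibrium suffices. Otherwise discard the unused messages. By continuity, choose $t_i\in(0,1]$ with $\hat u(t_ix_i+(1-t_i)x_0)=z$. Define
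$$\pi_i'=\frac{\pi_i+\tau_i(1/t_i-1)}{\sum_l\tau_l/t_l}.$$
These functions are nonnegative and sum to one. Under $\pi'$, message $i$ has posterior mean $t_ix_i+(1-t_i)x_0$. So $\pi'$ is an equilibrium with payoff $z$. ∎

**Proof of Lemma 2.** Let $B_i$ be the closed ball with center $c_i$ and radius $r_i=\hat u(c_i)-z$. Then $\hat u\ge z$ on $B_i$. In $(\mathbb R\times\mathbb R^d)^j$, define
$$\mathcal F=\bigl\{(\mathbb E\pi_i,\ \mathbb E[\pi_i\omega])_{i\le j}:\ \pi\text{ has }j\text{ messages}\bigr\},\qquad \mathcal C=\prod_{i\le j}\{(t,tx):t\ge0,\ x\in B_i\}.$$

The set $\mathcal C$ is a closed convex cone. The experiments form a convex weak\*-compact subset of $L^\infty(\mu_0)^j$, and $\omega$ is integrable, so $\mathcal F$ is convex and compact. A common point would give an experiment in which each used message $i$ has its posterior mean in $B_i$. Lemma 1 would then give $V^{CT}(j)\ge z$. Hence the sets are disjoint.

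By strict separation, some linear functional $(t_i,y_i)_i\mapsto\sum_i(\alpha_it_i+\langle\theta_i,y_i\rangle)$ is nonnegative on $\mathcal C$ and negative on $\mathcal F$. Put $h_i(x)=\alpha_i+\langle\theta_i,x\rangle$. The first property gives $h_i\ge0$ on $B_i$. The second, applied to the experiment that reports an index maximizing $h_i(\omega)$, gives $\mathbb E\max_ih_i(\omega)<0$.

A constant $h_i$ would be nonnegative, contradicting the last inequality. So the Lipschitz constant $s_i$ of $h_i$ is positive, and the scores $\ell_i=h_i/s_i$ are blocked. Finally, $\ell_i(c_i)-r_i=\min_{B_i}\ell_i\ge0$. ∎

**Proof of Proposition 1.** Let $H_k\ge0$ denote the supremum in the statement.

*Step 1.* Take any experiment and a nonempty set $J$ of at most $k-1$ used messages. Suppose $z>V^{CT}(|J|)$ and $\hat u(x_i)\ge z$ for $i\in J$. Apply Lemma 2 to the points $(x_i)_{i\in J}$. Since scores are affine,
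$$\sum_{i\in J}\tau_i\bigl(\hat u(x_i)-z\bigr)\le\sum_{i\in J}\tau_i\ell_i(x_i)=\mathbb E\sum_{i\in J}\pi_i(\omega)\ell_i(\omega)\le\mathbb E\max_{i\in J}\ell_i(\omega)^+\le H_k.\tag{1}$$

*Step 2.* Take an experiment with $k$ messages and $z>V^{CT}(k)$. Let $J$ consist of the used messages with $\hat u(x_i)\ge z$. By Lemma 1, $|J|\le k-1$. If $J$ is empty, the experiment pays less than $z$. Otherwise it pays at most $z+H_k$ by (1). Letting $z\downarrow V^{CT}(k)$ gives $G_k\le H_k$.

*Step 3.* Take a blocked list of at most $k-1$ scores with weights $s_i$, and let $\hat u=\max_i\ell_i^+$. This payoff is 1-Lipschitz and is a maximum of at most $k$ affine functions. Reporting which of them is largest at $\omega$ shows that $V(k)\ge\mathbb E\max_i\ell_i(\omega)^+$.

The function $\varphi=\max_is_i\ell_i$ is convex, so every experiment satisfies $\sum_l\tau_l\varphi(x_l)\le\mathbb E\varphi(\omega)\le0$. Some used message therefore has $\varphi(x_l)\le0$, and hence $\hat u(x_l)=0$. Thus $V^{CT}(k)=0$, and $G_k\ge H_k$. ∎

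From now on we use (1) with $G_k$ in place of $H_k$.

### A.2 Value of Commitment

**Proof of Theorem 1.** Write $\beta=\beta_k$. It is finite because $\omega$ is integrable, and positive because the prior is not a point mass.

If $M$ is a maximum of at most $k-1$ scores $\ell_i$, the scores $\ell_i-\mathbb EM$ are blocked with equal weights. Proposition 1 gives $G_k\ge\beta$. A single blocked score has $\mathbb E\ell\le0$, so $\mathbb E\ell^+\le\mathbb E(\ell-\mathbb E\ell)^+$. Hence $G_2=\beta_2$.

For the upper bound, take a blocked list of at most $k-1$ scores with weights $s_i$. Put
$$r=\max_i\ell_i(\omega)^+,\qquad R=\mathbb Er,\qquad\varphi=\max_is_i\ell_i(\omega).$$
We must show that $R\le e\beta$, and may assume that $R>\beta$.

*Step 1.* On $\{r>0\}$, let $s$ be the weight of the first score that attains $r$. Let $s=0$ elsewhere. Multiply all weights by a common constant so that $\mathbb E[rs]=R$. Then some weight is at most one. Since $\varphi^+\ge rs$ and $\mathbb E\varphi\le0$,
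$$\mathbb E\varphi^-\ge\mathbb E\varphi^+\ge R.$$

*Step 2.* For $t\ge1$, let $M_t=\max\{\ell_i(\omega):s_i\le t\}$. We claim that
$$M_t\le r-\varphi^-/t .$$
If $r>0$, then $\varphi^-=0$ and $M_t\le r$. If $r=0$, then $\varphi\le0$, and every $i$ with $s_i\le t$ has $\ell_i(\omega)\le\varphi/s_i\le\varphi/t$. This proves the claim. With Step 1 it gives $\mathbb EM_t\le R-R/t$.

The number $R-R/t$ is nonnegative, and $M_t=r$ on $\{r>0,\ s\le t\}$. Therefore
$$\beta\ge\mathbb E\bigl(M_t-(R-R/t)\bigr)^+\ge\mathbb EM_t^+-(R-R/t)\ge\frac Rt-\mathbb E\bigl[r\mathbf 1\{s>t\}\bigr].$$

*Step 3.* Let $h(t)=\mathbb E[r\mathbf 1\{s>t\}]$. Step 2 gives $h(t)\ge R/t-\beta$ for $t\ge1$. Since $h$ is nonincreasing, $h(t)\ge R-\beta$ for $t\le1$. Hence
$$R=\mathbb E[rs]=\int_0^\infty h(t)\,dt\ \ge\ R-\beta+\int_1^{R/\beta}\Bigl(\frac Rt-\beta\Bigr)dt=R\ln\frac R\beta .$$
So $R\le e\beta$, and Proposition 1 completes the proof. ∎

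**Proof of Corollary 1.** Maxima of scores are convex and 1-Lipschitz. Conversely, every convex 1-Lipschitz function is an increasing limit of finite maxima of scores, and the convergence holds in $L^1(\mu_0)$. The supremum in the statement therefore equals $2\sup_k\beta_k$. Apply Theorem 1. ∎

**Proof of Corollary 2.** Let $M$ be a maximum of at most $k-1$ scores. Since $\mathbb E(M-\mathbb EM)^+\le\frac12\sqrt{\operatorname{Var}M}$, it suffices by Theorem 1 to bound the variance.

For independent components, let $M^{(l)}$ be the value of $M$ after component $l$ is resampled. Let $\operatorname{Var}_l$ denote variance conditional on all other components. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that
$$\operatorname{Var}M\le\sum_l\mathbb E\operatorname{Var}_lM=\sum_l\mathbb E\bigl[((M-M^{(l)})^+)^2\bigr].$$

(1) Let $\theta$ be the gradient of a score that is maximal at $\omega$, with blocks $\theta^l$. Then $M-M^{(l)}\le\delta\|\theta^l\|$ and $\sum_l\|\theta^l\|^2\le1$. So $\operatorname{Var}M\le\delta^2$.

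(2) The stated distance is a Kantorovich distance, and so is induced by a norm. Changing one issue changes $M$ by at most $1/N$. Hence $\operatorname{Var}_lM\le1/(4N^2)$ and $\operatorname{Var}M\le1/(4N)$.

(3) Klartag (2023) proves that a 1-Lipschitz function of a log-concave vector in $\mathbb R^n$, with covariance eigenvalues at most $\sigma^2$, has variance at most $C'\sigma^2\ln(n+1)$ for a universal $C'$. The function $M$ depends only on the orthogonal projection of $\omega$ onto the span of at most $k-1$ gradients. That projection is log-concave and satisfies the same covariance bound. ∎

**Gaussian normalization.** In the Gaussian model, write $\omega=x_0+\Sigma^{1/2}\xi$, where $\xi$ is standard normal on the range of the covariance $\Sigma$. Experiments about $\omega$ and about $\xi$ correspond, and $x\mapsto\hat u(x_0+\Sigma^{1/2}x)/\sigma$ is 1-Lipschitz. For the upper bounds in Theorems 2 and 3, we may therefore take the prior to be the standard Gaussian measure $\gamma$, with $\sigma=1$.

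**Proof of Theorem 2.** We use two published facts.

- A convex Lipschitz function $\varphi$ satisfies $\gamma(\varphi\le\int\varphi\,d\gamma)\ge\frac12$ (Kwapień, 1994).
- If $M$ is 1-Lipschitz and $\gamma(M\le0)\ge\frac12$, then $\gamma(M>t)\le\mathbb P(Z>t)$ for $t\ge0$ (Sudakov and Tsirelson, 1974; Borell, 1975).

Take a blocked list, and put $M=\max_i\ell_i$ and $\varphi=\max_is_i\ell_i$. Then $\{M\le0\}=\{\varphi\le0\}$ and $\int\varphi\,d\gamma\le0$. The two facts give
$$\gamma(M>t)\le\mathbb P(Z>t)\qquad\text{for all }t\ge0.\tag{2}$$
Hence $\int M^+d\gamma\le\mathbb EZ^+=1/\sqrt{2\pi}$, and Proposition 1 gives the upper bound.

For the lower bound, let $\theta$ be a unit leading eigenvector of $\Sigma$. The score $\langle\theta,\omega-x_0\rangle$ is distributed as $\sigma Z$, so $G_k\ge\beta_k\ge\sigma/\sqrt{2\pi}$. ∎

### A.3 Value of Communication Capacity

**Proof of Proposition 2.** Take an equilibrium with $m$ messages and payoff $v>V^{CT}(k)$. If there is none, the claim is immediate. This equilibrium uses more than $k$ messages. Its $k$ most likely messages have total probability at least $k/m$. For $z\in(V^{CT}(k),v]$, inequality (1) applied to them gives $(k/m)(v-z)\le G_{k+1}$. Let $z\downarrow V^{CT}(k)$ and take the supremum over $v$. ∎

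**Proof of Theorem 3.** The case $m=1$ is trivial, so let $m\ge2$. Put
$$A=\sqrt{2\ln m},\qquad B=\sqrt{2\ln k},\qquad\rho_t=(B-t)^+/A\quad(t\ge0).$$
Fix an equilibrium with $m$ messages and payoff $v$, and discard its unused messages. The posterior after message $i$ has density $g_i=\pi_i/\tau_i\le1/\tau_i$ with respect to $\gamma$.

For $\rho\in[0,1]$, let $P_\rho g(x)=\int g(\rho x+\sqrt{1-\rho^2}\,\xi)\,d\gamma(\xi)$. If $y$ has density $g$ and $\xi\sim\gamma$ is independent of $y$, then $\rho y+\sqrt{1-\rho^2}\,\xi$ has density $P_\rho g$. The hypercontractive inequality of Nelson (1973) states that, for $\alpha>0$,
$$\|P_\rho g\|_{L^{1+\alpha}(\gamma)}\le\|g\|_{L^{1+\rho^2\alpha}(\gamma)}.$$

*Step 1: a random set of messages.* Draw $I_1,\dots,I_k$ independently from $\tau$, and define
$$\varepsilon(t)=\frac12\int\Bigl|\frac1k\sum_{j=1}^kP_{\rho_t}g_{I_j}-1\Bigr|\,d\gamma .$$
We claim that $\mathbb E\,\varepsilon(t)\le\frac32e^{-t^2/4}$ for $t>0$. If $t\ge B$, then $\rho_t=0$ and $\varepsilon(t)=0$. Otherwise put
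$$\rho=\rho_t,\qquad\alpha=\frac tB,\qquad a=\frac{\rho^2\alpha(1+\alpha)}{1+\rho^2\alpha}\le\alpha<1 .$$
Since $\int g_i^{1+\rho^2\alpha}d\gamma\le\tau_i^{-\rho^2\alpha}$, hypercontractivity gives $\int(P_\rho g_i)^{1+\alpha}d\gamma\le\tau_i^{-a}$. By concavity, $\sum_i\tau_i^{1-a}\le m^a$. Hence
$$K:=k^{-\alpha}\sum_i\tau_i\int(P_\rho g_i)^{1+\alpha}d\gamma\le k^{-\alpha}m^{\rho^2\alpha(1+\alpha)}=\exp\Bigl(\frac\alpha2\bigl[(B-t)^2(1+\alpha)-B^2\bigr]\Bigr).$$
Because $(B-t)(1+\alpha)\le B$, the bracket is at most $-tB$. So $K\le e^{-t^2/2}$.

For almost every $x$, the variables $W_j=P_\rho g_{I_j}(x)$ are independent, identically distributed and nonnegative, with mean one. Put $K_x=k^{-\alpha}\mathbb EW_1^{1+\alpha}$, so that $\int K_x\,d\gamma=K$. Splitting each $W_j$ according to whether it exceeds $k$ gives
$$\mathbb E\Bigl|\frac1k\sum_jW_j-1\Bigr|\le\sqrt{\frac{\mathbb E[W_1^2\mathbf 1\{W_1\le k\}]}k}+2\,\mathbb E[W_1\mathbf 1\{W_1>k\}]\le\sqrt{K_x}+2K_x .$$
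Integrating and using Jensen's inequality, $2\,\mathbb E\,\varepsilon(t)\le\sqrt K+2K\le3\sqrt K$. This proves the claim.

*Step 2: fixing the set.* Define
$$Q=\frac1k\sum_{j=1}^k\frac{\mathbb E(Z-A)^+}{\tau_{I_j}} .$$
Since $\mathbb E(Z-A)^+\le e^{-A^2/2}/\sqrt{2\pi}$ and $\mathbb E[1/\tau_{I_j}]\le m$, we have $\mathbb EQ\le1/\sqrt{2\pi}$. By Step 1, we can fix a realization of $I_1,\dots,I_k$ with
$$Q+4\int_0^\infty\varepsilon(t)\,dt\le\frac1{\sqrt{2\pi}}+6\sqrt\pi .\tag{3}$$

*Step 3: the obstruction.* Suppose $V^{CT}(k)<z\le v$. Apply Lemma 2 to $x_{I_1},\dots,x_{I_k}$. It gives blocked scores $\ell_j(x)=\langle\theta_j,x\rangle-b_j$ with $\|\theta_j\|=1$ and $\ell_j(x_{I_j})\ge v-z$. Their maximum $M$ satisfies (2).

Now draw $j$ uniformly from $\{1,\dots,k\}$, draw $y$ with density $g_{I_j}$, and draw $\xi\sim\gamma$ independently. Put
$$U=\langle\theta_j,y\rangle,\qquad Y=\min(U,A)-b_j-(A-B).$$
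The bound $g_i\le1/\tau_i$ gives $\mathbb E(U-A)^+\le Q$. Therefore
$$v-z\le\mathbb E[U-b_j]\le A-B+\mathbb EY^++Q.\tag{4}$$

*Step 4: the tail of $Y$.* Fix $t>0$. Since $(1-\rho_t)A\le A-B+t$,
$$\rho_tU-b_j\ge\rho_t\min(U,A)-b_j\ge\min(U,A)-b_j-(1-\rho_t)A\ge Y-t .$$
Let $y_t=\rho_ty+\sqrt{1-\rho_t^2}\,\xi$. If $Y>2t$ and $\langle\theta_j,\xi\rangle\ge0$, then $M(y_t)\ge\ell_j(y_t)>t$. Given $(j,y)$, the second condition has probability one half. The law of $y_t$ is at total variation distance $\varepsilon(t)$ from $\gamma$. By (2),
$$\tfrac12\,\mathbb P(Y>2t)\le\mathbb P(Z>t)+\varepsilon(t).$$
Hence
$$\mathbb EY^+=2\int_0^\infty\mathbb P(Y>2t)\,dt\le\frac4{\sqrt{2\pi}}+4\int_0^\infty\varepsilon(t)\,dt.$$

Combine this with (3) and (4), let $z\downarrow V^{CT}(k)$, and take the supremum over equilibria. We obtain
$$V^{CT}(m)-V^{CT}(k)\le A-B+\frac5{\sqrt{2\pi}}+6\sqrt\pi .$$
By Theorem 2, $V(m)\le V^{CT}(m)+1/\sqrt{2\pi}$. Since $6/\sqrt{2\pi}+6\sqrt\pi<14$, the upper bound follows.

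*Step 5: tightness.* Let $\omega=\sigma(Z_1,\dots,Z_m)$ with independent standard normal $Z_i$, and let $\hat u(x)$ be the largest coordinate of $x$. Write $e_m=\mathbb E\max_{i\le m}Z_i$. By symmetry, reporting which coordinate is largest is an equilibrium with payoff $\sigma e_m$.

In any experiment with $k$ messages, let $n(i)$ index a largest coordinate of $x_i$. The payoff is $\mathbb E\sum_i\pi_i(\omega)\,\omega_{n(i)}\le\sigma e_k$. It is standard that $e_k\le\sqrt{2\ln k}$ and that $\eta_m:=\sqrt{2\ln m}-e_m\to0$. ∎

### A.4 Threshold Games and Extensions

**Proof of Proposition 3.** Let $\hat u=\max_a\ell_a$. If $T<T_k^*$, some experiment with $k$ messages has $\hat u(x_i)>T$ for every used message. The receiver then always takes a risky action, so the sender has no profitable deviation.

Let $T>T_k^*$, and take any experiment with $k$ messages. Let $J$ consist of the used messages with $\hat u(x_i)\ge T$, and let $p$ be their total probability. Only these messages can induce a risky action. By Lemma 1, $|J|\le k-1$. If $J$ is nonempty, (1) gives $p(T-z)\le G_k$ for every $z\in(T_k^*,T]$. Let $z\downarrow T_k^*$. ∎

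**Proof of Theorem 4.** Clearly $L_k\ge D_k$. If $\hat u=f$ is 1-Lipschitz, the posterior mean $X$ in any equilibrium satisfies $f(X)=z$ for a constant $z$. Then
$$\mathbb E\|\omega-X\|^2\ge\mathbb E(f(\omega)-z)^2\ge\operatorname{Var}f(\omega).$$
Hence $L_k\ge S$.

For the upper bound, fix a continuous $\hat u$. Steps 1–3 prove the following claim: *if the prior is supported on a set $\Omega$ of $n$ points, some equilibrium with at most $n$ messages has loss at most $S$.*

For $\nu\in\Delta(\Omega)$, let $\bar\nu$ be its mean and let $q(\nu)=\sum_x\nu(x)\|x-\bar\nu\|^2$. Let $\Lambda_z=\{\nu:\hat u(\bar\nu)=z\}$, a compact set. It suffices to write $\mu_0$ as a finite mixture of beliefs in a single $\Lambda_z$ with average $q$ at most $S$. Indeed, minimizing average $q$ over the weights on these beliefs is a linear program with $n$ equality constraints, so some optimum uses at most $n$ of them. Suppose that no such mixture exists.

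*Step 1: separation.* We show that for each $z$ there is $g\in\mathbb R^\Omega$ with
$$\langle g,\mu_0\rangle>S\qquad\text{and}\qquad\langle g,\nu\rangle<q(\nu)\quad\text{for all }\nu\in\Lambda_z.\tag{5}$$
If $\Lambda_z$ is empty, take $g\equiv S+1$. Otherwise strictly separate the compact set $\operatorname{conv}\{(\nu,q(\nu)):\nu\in\Lambda_z\}$ from $\{\mu_0\}\times(-\infty,S]$. After absorbing a constant into $g$, we obtain $\lambda\ge0$ with $\langle g,\mu_0\rangle>\lambda S$ and $\langle g,\nu\rangle<\lambda q(\nu)$ on $\Lambda_z$. Both inequalities survive a small increase in $\lambda$. So we may take $\lambda>0$ and divide by it.

For fixed $z$, the solutions $g$ of (5) form a convex set. For fixed $g$, condition (5) holds on an open set of $z$, because $\{\nu:\langle g,\nu\rangle\ge q(\nu)\}$ is compact. A partition of unity therefore gives solutions $g_z$ that are continuous in $z\in\mathbb R$.

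*Step 2: two Lipschitz bounds.* Define
$$\Omega_z^+=\{x\in\Omega:g_z(x)>0,\ \hat u(x)>z\},\qquad\Omega_z^-=\{x\in\Omega:g_z(x)>0,\ \hat u(x)<z\}.$$
Applying (5) to point masses shows that these two sets contain every $x$ with $g_z(x)>0$.

Take $x\in\Omega_z^+$ and $y\in\Omega_z^-$. By continuity of $\hat u$, some belief with weight $p\in(0,1)$ on $x$ and $1-p$ on $y$ lies in $\Lambda_z$. For this belief, $q=p(1-p)\|x-y\|^2$. By (5) and the Cauchy–Schwarz inequality,
$$\|x-y\|^2>\frac{g_z(x)}{1-p}+\frac{g_z(y)}p\ge\Bigl(\sqrt{g_z(x)}+\sqrt{g_z(y)}\Bigr)^2 .$$
Consequently, the functions
$$\underline f_z(w)=\max_{x\in\Omega_z^+}\Bigl(\sqrt{g_z(x)}-\|w-x\|\Bigr),\qquad\overline f_z(w)=\min_{y\in\Omega_z^-}\Bigl(\|w-y\|-\sqrt{g_z(y)}\Bigr)$$
satisfy $\underline f_z\le\overline f_z$. Here an empty maximum is $-\infty$ and an empty minimum is $+\infty$.

*Step 3: connectedness.* Suppose $\mathbb E\underline f_z\le0\le\mathbb E\overline f_z$. For $c\in\mathbb R$, the function $f=\max\{\underline f_z,\min\{c,\overline f_z\}\}$ is real valued and 1-Lipschitz, and it lies between the two bounds. Since $\Omega$ is finite, some $c$ gives $\mathbb Ef=0$.

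We have $f\ge\sqrt{g_z}$ on $\Omega_z^+$ and $f\le-\sqrt{g_z}$ on $\Omega_z^-$, so $g_z\le f^2$ on $\Omega$. Thus $S<\mathbb Eg_z\le\operatorname{Var}f$, which contradicts the definition of $S$.

Every $z$ therefore belongs to exactly one of the sets $\{z:\mathbb E\underline f_z>0\}$ and $\{z:\mathbb E\overline f_z<0\}$. Both are open, because $g_z$ is continuous and $\Omega_z^\pm\subseteq\Omega_{z'}^\pm$ for $z'$ near $z$. The first contains every $z<\min_\Omega\hat u$, where $\overline f_z=+\infty$. The second contains every $z>\max_\Omega\hat u$, where $\underline f_z=-\infty$. This contradicts the connectedness of $\mathbb R$ and proves the claim.

*Step 4: compression.* For a general prior, take an experiment with $k$ messages, posterior mean $\omega'$ and loss $D$. For every 1-Lipschitz $f$,
$$\sqrt{\operatorname{Var}f(\omega')}\le\sqrt{\operatorname{Var}f(\omega)}+\sqrt D\le\sqrt S+\sqrt D.$$
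The law of $\omega'$ has at most $k$ atoms. By the claim, it admits an equilibrium with at most $k$ messages whose posterior mean $X$ satisfies $\mathbb E\|\omega'-X\|^2\le(\sqrt S+\sqrt D)^2$.

Compose the two experiments. Since $\mathbb E[\omega\mid\omega']=\omega'$, the posterior mean of $\omega$ is again $X$. The composition is therefore an equilibrium of the original game, with loss $D+\mathbb E\|\omega'-X\|^2$. Letting $D$ approach $D_k$ gives the upper bound. Finally, $D_k\to0$ because $\omega$ is square integrable. ∎
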